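# High-Dimensional Data Integration: All-or-Nothing Identification of the Latent Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrative methods such as Partial Least Squares (PLS) are used to learn how many latent components several datasets share, how strong these are, and how they are aligned. In high dimension, PLS and PCA show only the components that exceed a spectral threshold. We prove that much more can be learned, and we determine exactly how much. A finite-rank model with $m$ views and Gaussian noise is described by positive semidefinite matrices $A_1,\dots,A_m$, which split into irreducible blocks. A block with $\|\sum_kA_k\otimes A_k\|>1$ can be estimated as a whole, in polynomial time and at the optimal rate $n^{-1/2}$. This includes components arbitrarily far below the PCA and PLS thresholds. A block for which this norm is below one can be deleted without changing the law of the data, up to mutual contiguity. In the model of Léger and Chatelain, the joint components generically form a single block. One detectable joint component then suffices to identify the joint rank, all principal angles and all joint strengths, and to estimate the joint directions without skewing.

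## 1. Introduction

When several sets of variables are measured on the same $n$ individuals, a first task is to separate the variation they share from the variation specific to each [2]. The quantities of interest are the joint rank, the strengths of the components, and the angles between the latent spaces. PLS approaches this task through the singular value decomposition of a cross-covariance matrix.

Léger and Chatelain [1] analyzed PLS when the dimensions are proportional to $n$. They found that weak joint components are lost in the bulk, while strong ones can appear twice and individual components can appear as if they were joint. The estimated directions are also skewed, except in special cases such as diagonal loading kernels. Their results lead to the following question.

*Which part of the latent structure can be learned from the data, by any method?*

With one view, the answer is the set of components above the Baik–Ben Arous–Péché (BBP) threshold. We show that with several views the answer has a different form. The reason is the noncommutativity that also causes skewing.

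Suppose that two views share a two-dimensional score space, on which their signal covariances are $A_1$ and $A_2$. Suppose also that only the top eigenvalue of $A_1$ is supercritical. PCA then gives a vector with a nonzero projection $z$ on the score space. We will see that explicit polynomials in the observed Gram matrices act on $z$ as products of $A_1$ and $A_2$ do. If $A_2z$ is not parallel to $z$, the second direction becomes accessible, however weak it is. With one view this cannot happen, because $z$ is an eigenvector of the only matrix available.

**Assumption 1.1 (Proportional regime).** The number $m$ of views is fixed. View $k$ has $p_k$ variables, and $n/p_k\to\beta_k\in(0,\infty)$. We set $\gamma_k=\sqrt{n/p_k}$.

### 1.1. Related Works

**Spiked models.** The transition for one matrix is described in [3, 4], and the impossibility of consistent detection below it in [5, 6]. The thresholds of PLS are computed in [1, 7], and those of stacked SVD methods in [12].

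**Optimal thresholds with several views.** For two views with one spike each, the optimal threshold was derived by Keup and Zdeborová [8] and attained by cycle counting in [9]. The closest work is that of Du, Hu and Lepsveridze [10]. They attain this threshold by a grid search over spectral statistics, prove a matching lower bound, and estimate the two strengths consistently. Yang, Sen and Lu [11] treat several Wigner views with known parameters. These papers have one spike per view, so the question of unknown ranks does not arise.

For known couplings of any fixed rank, Reeves [16] characterizes the mutual information of a general Gaussian model. That one direction may help to recover another is implicit in such formulas. It is explicit in the staircase phenomenon for multi-index models [17]. In the present paper, the couplings and their size are the unknowns.

**Joint rank estimation.** The methods of [13, 14, 15] first estimate the signal space of each view. In particular, the recent proportional-regime theory of Kim and Jung [15] assumes that every singular value of every view is supercritical. We know of no earlier result that identifies an arbitrary joint rank from one supercritical component, or that characterizes the identifiable part of the model.

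**Borrowed techniques.** We use Hankel realization [18, 19], the orthogonal polynomials of Wishart matrices [20], and Gaussian data splitting [22]. Our probe matrix is a matrix-weighted Bethe Hessian [21], related to the statistics of [10, 11], and the search over probes follows the idea of [10]. The lower bound combines the second moment method [6] with a lower-tail argument of Talagrand [23].

### 1.2. Summary of Contributions

- **Estimation below the spectral threshold.** Every supercritical irreducible block is estimated in full at rate $n^{-1/2}$, together with skew-free estimates of its scores and loadings (Theorem 3.3).
- **Complete classification.** Away from the critical boundary, two models are mutually contiguous if they have the same supercritical blocks. Otherwise they are distinguishable in polynomial time (Theorem 3.4).
- **Size of the required coupling.** For perfectly aligned strong components, an additional subcritical block can be counted exactly when its coupling to them is much larger than $n^{-1/4}$ (Theorem 3.5).
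- **One threshold for the joint structure.** For almost every choice of loading kernels in the model of [1], one explicit number decides between identification of the whole joint structure and impossibility of detecting it (Corollary 4.2).

**Outline of the paper.** Section 2 defines the model and its blocks. Section 3 gives the estimator and the main theorems. Section 4 applies them to the setting of PLS, and Section 5 discusses their scope. The longer proofs are in the appendices.

## 2. Model for Multi-View Data

### 2.1. General Notations

A *tuple of size $d$* is a family $A=(A_1,\dots,A_m)$ of real positive semidefinite $d\times d$ matrices. The empty tuple is allowed. We set
$$\operatorname{dist}(A,A')=\min_{\Omega\text{ orthogonal}}\ \max_k\|A_k-\Omega^\top A_k'\Omega\|,$$
with value $\infty$ if the sizes differ. We write $A\cong A'$ when this distance is zero.

A *word* $w=k_1\cdots k_j$ has letters in $\{1,\dots,m\}$, length $|w|=j$ and reversal $w^*$. We put $w(A)=A_{k_1}\cdots A_{k_j}$, and $\varnothing(A)=I$ for the empty word.

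The $j$th largest singular value is $\sigma_j$, and $G^+$ is the pseudoinverse of $G$. For matrices, $O_P$ refers to the operator norm. "With high probability" (w.h.p.) means with probability tending to one. Two sequences of laws are *mutually contiguous* if the same sequences of events have vanishing probability under both.

### 2.2. Signal-Plus-Noise Model

We observe
$$X_k=S_k+E_k\in\mathbb R^{n\times p_k},\qquad S_k=(np_k)^{1/4}\,TF_k^\top,\qquad k=1,\dots,m. \tag{2.1}$$
All entries of the $E_k$ are independent $\mathcal N(0,1)$ variables. The score matrix $T\in\mathbb R^{n\times d}$ has orthonormal columns, and $F_k\in\mathbb R^{p_k\times d}$. Any family of signals of bounded rank has this form, whatever its joint, partially shared and individual components.

The *structure* of the model is the tuple
$$A_k=F_k^\top F_k .$$
It records the signals up to a common rotation of the samples and separate rotations of the variables. With this normalization, the BBP threshold of each view is $1$.

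Our positive results hold for all deterministic $T$ and $F_k$. For the negative results, $\mathbb P_A$ denotes the law of the data when $T,F_1,\dots,F_m$ are independent and uniformly distributed subject to $T^\top T=I$ and $F_k^\top F_k=A_k$. Impossibility under these laws implies impossibility in the worst case.

### 2.3. Irreducible Blocks

A subspace of $\mathbb R^d$ is *invariant* if every $A_k$ preserves it. It is *irreducible* if it is a minimal nonzero invariant subspace. Since the $A_k$ are symmetric, $\mathbb R^d$ is an orthogonal sum of irreducible subspaces. The restrictions of $A$ to them are its *blocks*.

**Definition 2.1 (Visible part).** Let
$$\kappa(A)=\Big\|\sum_{k=1}^mA_k\otimes A_k\Big\|.$$
The *visible space* $\mathcal V$ is the sum of all irreducible subspaces $\mathcal N$ with $\kappa(A|_{\mathcal N})>1$. We write $A^{\rm vis}=A|_{\mathcal V}$ and $A^{\rm inv}=A|_{\mathcal V^\perp}$. In a basis adapted to this splitting, $T=[T_{\rm vis},T_{\rm inv}]$ and $F_k=[F_{k,\rm vis},F_{k,\rm inv}]$.

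**Lemma 2.2.** *Two irreducible subspaces that are not orthogonal carry equivalent tuples. Moreover, $\kappa(A\oplus A')=\max(\kappa(A),\kappa(A'))$.*

*Proof.* Let $\phi$ be the orthogonal projection from one subspace to the other. It is nonzero and intertwines the two tuples. The eigenspaces of $\phi^\top\phi$ and $\phi\phi^\top$ are invariant, so both matrices are scalar. Hence $\phi$ is a multiple of an orthogonal equivalence.

For the second claim, the Cauchy–Schwarz inequality gives
$$\operatorname{Tr}\Big(\sum_kA_k\otimes A_k'\Big)^j=\sum_{|w|=j}\operatorname{Tr}w(A)\operatorname{Tr}w(A')\le dd'\,\big(\kappa(A)\kappa(A')\big)^{j/2},$$
where $d,d'$ are the sizes. Letting $j\to\infty$ bounds the norm of the mixed blocks by $\sqrt{\kappa(A)\kappa(A')}$. ∎

Thus every irreducible subspace of $\mathcal V$ has $\kappa>1$, and $\kappa(A^{\rm inv})\le1$. We call $A$ *noncritical* if $\kappa(A^{\rm inv})<1$.

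We measure irreducibility by the *coupling*
$$\eta(A)=\min_{\Pi\ne0,I}\ \max_k\|(I-\Pi)A_k\Pi\|,$$
where $\Pi$ ranges over orthogonal projections, and $\eta=\infty$ in size one.

For an integer $L\ge1$, let $\Theta_L$ be the set of tuples of size at most $L$, with all $\|A_k\|\le L$, whose visible blocks satisfy $\kappa\ge1+1/L$ and $\eta\ge1/L$. These sets increase with $L$, and every tuple belongs to one of them.

## 3. Identification in the High-Dimensional Regime

### 3.1. Noncommutative Moments

Define the centered Gram matrices
$$W_k=\frac{X_kX_k^\top-p_kI_n}{\sqrt{np_k}}.$$
Define polynomials in noncommuting variables $x_1,\dots,x_m$ by $\pi_\varnothing=1$ and
$$\pi_{kw}=\begin{cases}(x_k-\gamma_k)\pi_w-\pi_{w'}&\text{if }w=kw',\\ x_k\pi_w&\text{otherwise.}\end{cases} \tag{3.1}$$
Each $\pi_w$ is a product of univariate polynomials, one for each run of equal letters in $w$. In particular, $\pi_w(W)^\top=\pi_{w^*}(W)$.

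**Proposition 3.1 (Moments).** *For each fixed nonempty word $w$,*
$$x^\top\pi_w(W)\,y=x^\top T\,w(A)\,T^\top y+O_P(n^{-1/2}),$$
*uniformly over deterministic unit vectors $x,y$ and structures of bounded size and norm.*

This result, proved in Appendix A, involves no threshold. To use it, we need vectors that overlap with $T$.

### 3.2. Probe Matrices

For a tuple $B$ of size $b$, put $C_k=B_k(I+\gamma_kB_k)^{-1}$ and define the symmetric matrix
$$H(B)=I_{bn}+\sum_k\big(C_kB_k\otimes I_n-C_k\otimes W_k\big). \tag{3.2}$$

**Proposition 3.2 (Seeds).** *Let the structures converge to a tuple $A$ of size $d$, and let $\kappa(B)<1$. Let $\Pi$ project onto the $j$ lowest eigenvectors of $H(B)$, where $j\ge bd$. There is $c>0$ such that, w.h.p.,*
$$\|\Pi(I_b\otimes T)q\|\ge c$$
*simultaneously for all unit eigenvectors $q$ of $\sum_kB_k\otimes A_k$ with eigenvalue greater than $1$.*

The proof is in Appendix B.

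If $\kappa(A')>1$, the probe $B=\kappa(A')^{-3/4}A'$ satisfies
$$\kappa(B)<1<\Big\|\sum_kB_k\otimes A_k'\Big\|. \tag{3.3}$$
For fixed $B$, this condition is open in $A'$. By compactness, we can therefore fix a finite set $\mathcal B_L$ of probes with the following property. Every $A'$ of size and norms at most $L$ with $\kappa(A')\ge1+1/(2L)$ satisfies (3.3) for some $B\in\mathcal B_L$ of the same size. A sufficiently fine net provides such a set.

### 3.3. Estimation of the Visible Part

Fix $L$ and put $h=1/(16L)$. The estimator has five steps.

1. **Splitting.** Draw independent standard Gaussian matrices $G_k,G_k'$. Apply to $(X_k,G_k,G_k')$ a $3\times3$ orthogonal matrix with first column $(\sqrt{1-2h},\sqrt h,\sqrt h)^\top$. This gives independent datasets $X^{(1)},X^{(2)},X^{(3)}$ of the form (2.1), with structures $(1-2h)A$, $hA$ and $hA$.

2. **Seeds.** For each $B\in\mathcal B_L$, compute the $L^2$ lowest unit eigenvectors of $H(B)$ from $X^{(1)}$. Signs and bases of eigenspaces are chosen uniformly at random. Cut each eigenvector into its $b$ blocks in $\mathbb R^n$, and let $V$ have all these blocks as columns.

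3. **Moments.** Put $\mu_w=h^{-|w|}V^\top\pi_w(W^{(2)})V$. Form the block Hankel matrices
$$\hat G=[\mu_{u^*v}]_{u,v},\qquad\hat G_k=[\mu_{u^*kv}]_{u,v},\qquad1\le|u|,|v|\le L.$$

4. **Realization.** Let $J$ have one column $\lambda^{-1/2}g$ for each eigenpair $(\lambda,g)$ of $\hat G$ with $\lambda>n^{-1/4}$, the eigenvectors being orthonormal. Set $\hat A_k=J^\top\hat G_kJ$.

5. **Directions.** Set
$$\hat T=\big[h^{-|v|}\pi_v(W^{(2)})V\big]_{1\le|v|\le L}\,J,\qquad\hat F_k=h^{-1/2}(np_k)^{-1/4}X_k^{(3)\top}\hat T.$$

For fixed $L$, this takes a bounded number of matrix products and eigendecompositions of size $O(n)$.

**Theorem 3.3 (Estimation).** *The following hold uniformly over signals with structure $A\in\Theta_L$.*

*(a) W.h.p., $\hat A$ has the size of $A^{\rm vis}$, and there is a random orthogonal matrix $\Omega$ such that*
$$\hat A_k=\Omega^\top A_k^{\rm vis}\Omega+O_P(n^{-1/2})\qquad\text{for all }k.$$

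*(b) The norms of $\hat T$ and $\hat F_k$ are $O_P(1)$. For deterministic unit vectors $x,y$,*
$$x^\top(\hat T-T_{\rm vis}\Omega)=O_P(n^{-1/4}),\qquad y^\top(\hat F_k-F_{k,\rm vis}\Omega)=O_P(n^{-1/4}).$$

*(c) No prior knowledge of $L$ is needed. Given any $\omega_n\to\infty$, there is a sequence $L_n\to\infty$, not depending on the signals, for which the estimator runs in polynomial time and satisfies $\operatorname{dist}(\hat A,A^{\rm vis})\le\omega_nn^{-1/2}$ w.h.p., uniformly on every $\Theta_L$.*

The proof is in Appendix C. Part (b) says that each estimated direction is the true one plus a bounded error that is asymptotically orthogonal to any deterministic vector.

The rate in (a) is optimal. Multiplying the signals by $1+n^{-1/2}$ changes them by $O(1)$ in Frobenius norm, so the two Gaussian laws are mutually contiguous. It changes a nonempty visible part by order $n^{-1/2}$.

### 3.4. Fundamental Limits

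Nothing beyond the visible part can be learned consistently.

**Theorem 3.4 (Classification).** *Let $A$ and $A'$ be noncritical tuples, of possibly different sizes.*

*(a) If $A^{\rm vis}\cong A'^{\,\rm vis}$, then $\mathbb P_A$ and $\mathbb P_{A'}$ are mutually contiguous.*

*(b) Otherwise, a polynomial-time test distinguishes them with vanishing errors.*

*(c) Under $\mathbb P_A$, every estimator $v\in\mathbb R^n$ with $\|v\|\le1$ satisfies $\mathbb E\|T_{\rm inv}^\top v\|^2=O(n^{-1/2})$.*

The proof is in Appendix D. On any family of noncritical structures, a consistently estimable parameter must therefore be a function of $A^{\rm vis}$, and $A^{\rm vis}$ itself is estimable.

If the $A_k$ commute, all blocks have size one and each component has its own threshold. This is always so when $m=1$.

### 3.5. Size of the Required Coupling

An arbitrarily small perturbation can merge two blocks. The next result locates this transition at finite $n$.

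**Theorem 3.5 (Coupling scale).** *Let $A_n\to A^\circ\oplus A^\bullet$, where both summands are irreducible and $\kappa(A^\bullet)<1<\kappa(A^\circ)$. Suppose that $A^\circ$ has size $d_0$ and that all $A_k^\circ$ are positive definite.*

*(a) If $\eta(A_n)=O(n^{-1/4})$, then $\mathbb P_{A_n}$ is mutually contiguous with $\mathbb P_{A_n^\circ}$ for some tuples $A_n^\circ\to A^\circ$ of size $d_0$.*

*(b) If $n^{1/4}\eta(A_n)\to\infty$, a polynomial-time test distinguishes $A_n$, with vanishing errors, from every bounded sequence of structures of size at most $d_0$.*

This is also proved in Appendix D. The block $A^\bullet$ may be the zero tuple of size one, so components of vanishing strength are covered.

## 4. Comparison with PLS and PCA

We now take $m=2$, with dimensions $p,q$ and limiting ratios $\beta_p,\beta_q$. The signals of [1] are
$$S_1=T_XP^\top+M,\qquad S_2=T_YR^\top+N.$$
The matrices $T_X,T_Y$ have $r$ orthonormal columns, and $T_X^\top T_Y=\Sigma=\operatorname{diag}(\rho_1,\dots,\rho_r)$ with $\rho_i\in(0,1]$. The column spaces of the individual parts $M,N$ are orthogonal to each other and to $T_X,T_Y$. As in [1], we assume $\|MP\|+\|NR\|=O(\sqrt n)$.

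We fix $\Sigma$ and the positive definite kernels $K_P=P^\top P/p$ and $K_R=R^\top R/q$. We also assume that $M/\sqrt p$ and $N/\sqrt q$ have fixed ranks and that their nonzero singular values have positive limits.

The *joint tuple* consists of
$$\beta_p^{-1/2}T_XK_PT_X^\top\quad\text{and}\quad\beta_q^{-1/2}T_YK_RT_Y^\top,$$
acting on the span of $T_X$ and $T_Y$. Passing to a Gram matrix shows that its value of $\kappa$ is
$$\kappa_J=\left\|\begin{pmatrix}K_P^{\otimes2}/\beta_p&(K_P^{1/2}\Sigma K_R^{1/2})^{\otimes2}/\sqrt{\beta_p\beta_q}\\(K_R^{1/2}\Sigma K_P^{1/2})^{\otimes2}/\sqrt{\beta_p\beta_q}&K_R^{\otimes2}/\beta_q\end{pmatrix}\right\|. \tag{4.1}$$
For $r=1$, the condition $\kappa_J=1$ is the threshold of [8, 9, 10]. For any $r$, we have $\kappa_J>1$ as soon as one eigenvalue of $K_P$ exceeds $\sqrt{\beta_p}$, or one eigenvalue of $K_R$ exceeds $\sqrt{\beta_q}$.

**Lemma 4.1 (Generic irreducibility).** *Suppose that $K_P,K_R$ have simple spectra, with eigenvectors $x_i,y_j$. Form the bipartite graph that joins $i$ to $j$ when $x_i^\top\Sigma y_j\ne0$. The blocks of the joint tuple correspond to the connected components of this graph. In particular, for every $\Sigma$, the joint tuple is irreducible for Lebesgue-almost every $(K_P,K_R)$.*

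*Proof.* The vectors $T_Xx_i$ and $T_Yy_j$ of a connected component span an invariant subspace, orthogonal to the vectors of the other components. The sum of the two matrices is positive definite on this span. Hence any nonzero invariant subspace of it contains an eigenvector of one of them with nonzero eigenvalue, which is a vertex vector. Applying the spectral projections of the other matrix gives all neighbors of that vertex. Repeating gives the whole component. Finally, for almost every pair of kernels, the spectra are simple and the graph is complete. ∎

**Corollary 4.2 (One threshold for the joint structure).** *Suppose that the joint tuple is irreducible.*

*(a) If $\kappa_J>1$, then for every sufficiently large $L$ the estimator of Section 3.3 yields:*

- *the joint rank $r$ and the number of $\rho_i$ equal to $1$, exactly, w.h.p.;*
- *all $\rho_i$, all eigenvalues of $K_P$ and $K_R$, and all singular values of $P\Sigma R^\top/\sqrt{pq}$, with errors $O_P(n^{-1/2})$;*
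- *for each singular vector $u$ of $P\Sigma R^\top$ with a simple nonzero singular value, a unit vector $\hat u$ such that $|\langle\hat u,u\rangle|^{-1}=O_P(1)$, and $\langle\hat u,y\rangle=o_P(1)$ for every deterministic unit vector $y\perp u$.*

*(b) If $\kappa_J<1$, then under uniformly random rotations of the samples and variables, the model is mutually contiguous with the model having no joint component.*

*Proof.* Remove from the rows of $M$ and $N$ their projections on the ranges of $P$ and $R$. This changes the signals by $O(1)$ in Frobenius norm. By contiguity, we may thus assume $MP=0$ and $NR=0$.

The structure is then the direct sum of a tuple converging to the joint tuple and of blocks of size one, one for each individual component. Part (b) follows from Lemma C.1 below.

For (a), apply Theorem 3.3 in the sequential form proved in Appendix C. The joint block is visible, and $A_1A_2$ vanishes on the individual blocks. Let $\Pi_1,\Pi_2$ project onto the ranges of $A_1^{\rm vis},A_2^{\rm vis}$. The parameters are read off as follows.

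- The joint rank is $r=\operatorname{rank}(\Pi_1\Pi_2)$, and the $\rho_i$ are the nonzero singular values of $\Pi_1\Pi_2$.
- The number of $\rho_i$ equal to $1$ is $\operatorname{rank}\Pi_1+\operatorname{rank}\Pi_2-\dim\mathcal V$.
- The matrix $K_P$ is orthogonally similar to the restriction of $\gamma_1A_1^{\rm vis}$ to the range of $\Pi_1\Pi_2$, and symmetrically for $K_R$.
- The nonzero squared singular values of $P\Sigma R^\top/\sqrt{pq}=\sqrt{\gamma_1\gamma_2}\,F_1F_2^\top$ are the nonzero eigenvalues of $\gamma_1\gamma_2A_2^{\rm vis}A_1^{\rm vis}$.

Thresholding estimated singular values at $n^{-1/4}$ gives all these ranks w.h.p. Once the ranks are known, the other quantities are locally Lipschitz functions of $A^{\rm vis}$. This proves the first two items.

A left singular vector has the form $u=F_{1,\rm vis}\,c$, where $c$ is an eigenvector of $A_2^{\rm vis}A_1^{\rm vis}$. If its eigenvalue is simple, the corresponding eigenvector of $\hat A_2\hat A_1$ can be scaled so that $\hat c=\Omega^\top c+o_P(1)$. By Theorem 3.3(b), $\hat u=\hat F_1\hat c/\|\hat F_1\hat c\|$ has the stated properties. Right singular vectors are handled in the same way. ∎

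**Remark 4.3 (The gap with PLS can be arbitrarily large).** Take $\Sigma=I_r$ and
$$K_P=a\,e_1e_1^\top+\varepsilon K',\qquad K_R=a\,e_1e_1^\top+\varepsilon K'',$$
where $a>\sqrt{\beta_p}$ and $K',K''$ are generic positive definite matrices. By [1], the joint spikes of PLS are governed by the eigenvalues of $K_P+K_R+K_PK_R$. All but one of these are $O(\varepsilon)$. For small $\varepsilon$, PLS and each PCA therefore show at most one joint spike. Corollary 4.2 identifies all $r$ components, for every fixed $\varepsilon>0$.

**Remark 4.4 (The critical angle).** Take $\Sigma=I_2$ and $K_P=\operatorname{diag}(a_1,a_2)$. Let $K_R$ be $\operatorname{diag}(b_1,b_2)$ rotated by a small angle $\theta_n$, with $a_1>a_2$ and $b_1>b_2$. Assume
$$a_2^2/\beta_p+b_2^2/\beta_q<1<a_1^2/\beta_p+b_1^2/\beta_q .$$
Then $\eta\asymp|\theta_n|$. By Theorem 3.5, the second component can be detected if $|\theta_n|\gg n^{-1/4}$, and cannot if $\theta_n=O(n^{-1/4})$.

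## 5. Discussion and Concluding Remarks

With several views, the unit that crosses a phase transition is an irreducible block. Its ranks, strengths and angles all become identifiable at once, and there is no gap between what is statistically possible and what is possible in polynomial time. The nondiagonal kernels that skew PLS are also what makes weak components accessible. If the near-orthogonality of $M$ and $P$ is dropped, an individual component can join the joint block and make it supercritical.

The results have four limitations. They assume white Gaussian noise of known variance. The lower bound excludes blocks with $\kappa=1$ exactly, which the estimator discards. The constants deteriorate as the coupling decreases, and Theorem 3.5 shows that some deterioration is unavoidable. Finally, the probe set grows quickly with $L$, so the estimator is not tuned for practical use. Finding the efficient asymptotic variance, and an estimator that attains it without splitting, remains open.

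## Appendix A. Proof of Proposition 3.1

### A.1. Preliminary Tools

Let $W_k^E$ be the centered Gram matrices of pure noise. On the Hilbert space with orthonormal basis $(e_w)$ indexed by words, define
$$\ell_ke_w=e_{kw},\qquad\xi_k=\ell_k+\ell_k^*+\gamma_k\ell_k\ell_k^*.$$
In the state $\langle e_\varnothing,\cdot\,e_\varnothing\rangle$, the $\xi_k$ are free, centered and normalized Marčenko–Pastur variables. We use two known facts.

**(F1)** We have $\|W_k^E\|=O_P(1)$. For a noncommutative polynomial $f$ of bounded degree and coefficients,
$$n^{-1}\operatorname{Tr}f(W^E)=\langle e_\varnothing,f(\xi)e_\varnothing\rangle+O_P(n^{-1}).$$
This follows from the genus expansion [24], which gives a bias $O(n^{-1})$ and a variance $O(n^{-2})$.

**(F2)** For convergent symmetric coefficients $G_0,\dots,G_m$ of fixed size,
$$\lambda_{\min}\Big(G_0\otimes I+\sum_kG_k\otimes W_k^E\Big)\ge\min\operatorname{spec}\Big(G_0\otimes1+\sum_kG_k\otimes\xi_k\Big)-o_P(1).$$
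This is the strong asymptotic freeness of GOE and deterministic matrices [25], with the $E_k$ viewed as off-diagonal blocks of a GOE matrix. See [26] for the passage to matrix coefficients.

The recursion (3.1) gives $\pi_w(\xi)e_\varnothing=e_w$. The law of $W^E$ is invariant under simultaneous orthogonal conjugation. Conjugating by an independent Haar matrix thus shows that $x^\top f(W^E)y$ equals $x^\top y\cdot n^{-1}\operatorname{Tr}f(W^E)$ up to $O_P(n^{-1/2})$. By (F1), for bounded deterministic $x,y$,
$$\langle\pi_u(W^E)x,\pi_v(W^E)y\rangle=\delta_{uv}\,x^\top y+O_P(n^{-1/2}). \tag{A.1}$$

### A.2. Reduction to Pure Noise

Put $\bar A_k=TA_kT^\top$ and $D_k=(I+\gamma_k\bar A_k)^{1/2}$. We claim that there is a coupling with pure noise for which
$$W_k=D_kW_k^ED_k+\bar A_k+O_P(n^{-1/2}). \tag{A.2}$$

The views are independent, so we drop the index $k$. Let $Y=T^\top X$. Let $E'$ be an independent noise matrix, and put $Y'=T^\top E'$. Then
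$$YY^\top/p=I+\gamma A+O_P(n^{-1/2}),\qquad Y'Y'^\top/p=I+O_P(n^{-1/2}).$$
The matrix $(I-TT^\top)X$ is independent of $Y$, and its law is invariant under right rotations. The conditional law of $XX^\top$ given $Y$ therefore depends only on $YY^\top$. It follows that $XX^\top$ has the law of $\tilde DE'E'^\top\tilde D^\top$, where
$$\tilde D=I+T\big((YY^\top)^{1/2}(Y'Y'^\top)^{-1/2}-I\big)T^\top=D+O_P(n^{-1/2}).$$
Centering and using $(D^2-I)/\gamma=\bar A$ gives (A.2).

### A.3. Action on Deterministic Vectors

Write $G\approx G'$ if $\|(G-G')y\|=O_P(n^{-1/2})$ uniformly over deterministic unit vectors $y$. This relation is preserved by left multiplication by matrices of norm $O_P(1)$, and by right multiplication by bounded deterministic matrices.

Set $\Phi_\varnothing=I$, and $\Phi_u=\pi_u(W^E)D_j$ if $u$ ends with the letter $j$. For $u\ne\varnothing$, (A.1) gives $T^\top\Phi_u\approx0$. Hence $D_k\Phi_u\approx\Phi_u$ and $\bar A_k\Phi_u\approx0$. Combining this with (A.2) and (3.1), we obtain
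$$W_k\Phi_u\approx\Phi_{ku}+\mathbf 1_{u=\varnothing}\,\bar A_k+\mathbf 1_{u=ku'}(\gamma_k\Phi_u+\Phi_{u'})+\mathbf 1_{u=k}\,\gamma_k\bar A_k. \tag{A.3}$$
The last term comes from $D_k^2=I+\gamma_k\bar A_k$.

Let $\Psi_w=\sum_{w=uv}\Phi_u\,v(\bar A)$, where the sum runs over all factorizations of $w$. Apply (A.3) to each term of $W_k\Psi_w$. The first two terms of (A.3) sum to $\Psi_{kw}$. If $w=kw'$, the terms carrying $\gamma_k$ sum to $\gamma_k\Psi_w$, and the remaining ones sum to $\Psi_{w'}$.

Thus $\Psi_w$ satisfies the recursion (3.1) up to $\approx$, and by induction $\pi_w(W)\approx\Psi_w$. By (A.1), all terms of $x^\top\Psi_wy$ with $u\ne\varnothing$ are $O_P(n^{-1/2})$. The remaining term is $x^\top w(\bar A)y$. ∎

## Appendix B. Proof of Proposition 3.2

### B.1. Number of Negative Eigenvalues

Replace $W_k$ by $\xi_k$ in (3.2). Since $I-\gamma_kC_k=(I+\gamma_kB_k)^{-1}$, the resulting operator equals
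$$I\otimes\Big(1-\sum_k\ell_k\ell_k^*\Big)+\sum_k(I\otimes\ell_k-B_k\otimes1)\big((I+\gamma_kB_k)^{-1}\otimes1\big)(I\otimes\ell_k-B_k\otimes1)^*.$$
This is nonnegative. By (F2), the pure-noise version of $H=H(B)$ is bounded below by $-o_P(1)$.

On $\mathbb R^b\otimes(\operatorname{range}T)^\perp$, the quadratic form of $H$ is that of pure noise. This subspace has codimension $bd$, so the min–max principle gives
$$(I-\Pi)H\succeq-o_P(1)\,I. \tag{B.1}$$

### B.2. A Test Vector

We use the coupling (A.2). Let $q$ be a unit eigenvector with eigenvalue $1+\alpha>1$. For a fixed integer $t\ge1$, set
$$\varphi=(I\otimes T)q,\qquad\psi=\sum_{|u|\le t}\big(u(B)\otimes\Phi_u\big)\varphi .$$
All the estimates below are uniform in $q$, since $q$ lies in a space of fixed dimension.

We have
$$\sum_{|u|=j}\|u(B)\|_F^2=\Big\langle\operatorname{vec}I,\Big(\sum_kB_k\otimes B_k\Big)^j\operatorname{vec}I\Big\rangle\le b\,\kappa(B)^j. \tag{B.2}$$
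By (A.1), the terms of $\psi$ are asymptotically orthogonal. Hence $\langle\psi,\varphi\rangle=1+o_P(1)$, and $\|\psi\|\le c_0$ w.h.p., where $c_0$ does not depend on $t$.

Using (A.3) and $C_k(I+\gamma_kB_k)=B_k$, we find
$$(C_k\otimes W_k-C_kB_k\otimes I)\psi=\sum_{|u|<t}\big((ku)(B)\otimes\Phi_{ku}\big)\varphi+(B_k\otimes\bar A_k)\varphi+\epsilon_k+o_P(1),$$
where
$$\epsilon_k=\sum_{|u|=t}\big(C_ku(B)\otimes\Phi_{ku}-C_kB_ku(B)\otimes\Phi_u\big)\varphi.$$
Summed over $k$, the first terms give $\psi-\varphi$ and the second give $(1+\alpha)\varphi+o(1)$. Bounding the $\epsilon_k$ by (A.1) and (B.2), we obtain
$$H\psi=-\alpha\varphi+\epsilon,\qquad\|\epsilon\|\le c_1\kappa(B)^{t/2}+o_P(1),$$
with $c_1$ independent of $t$.

This gives $\psi^\top H\psi\le-\alpha+c_0\|\epsilon\|+o_P(1)$. On the other hand, (B.1) gives
$$\psi^\top H\psi\ge\psi^\top\Pi H\psi-o_P(1)\ge-\alpha c_0\|\Pi\varphi\|-c_0\|\epsilon\|-o_P(1).$$
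There are finitely many possible values of $\alpha$. For $t$ large enough, the two bounds yield $\|\Pi\varphi\|\ge1/(2c_0)$ for all $q$, w.h.p. ∎

## Appendix C. Proof of Theorem 3.3

### C.1. Deleting a Subcritical Block

**Lemma C.1.** *Consider a bounded sequence of tuples with fixed block sizes,*
$$A_k=\begin{pmatrix}A_k^0&U_k\\U_k^\top&A_k^1\end{pmatrix},$$
*and write $T=[T_0,T_1]$ accordingly. Suppose that $\limsup\kappa(A^1)<1$ and that $\Gamma_k=U_k^\top(A_k^0)^+U_k$ is $O(n^{-1/2})$. Then $\mathbb P_A$ and $\mathbb P_{A^0}$ are mutually contiguous. Under $\mathbb P_A$, every possibly randomized estimator with $\|v\|\le1$ satisfies $\mathbb E\|T_1^\top v\|^2=O(n^{-1/2})$.*

*Proof.* Write $F_k=[F_k^0,F_k^1]$. We condition on $T_0$ and the $F_k^0$, and subtract the corresponding signal. All bounds will be uniform in this conditioning, so they pass to the unconditional laws.

Conditionally, $T_1$ is a uniform orthonormal frame orthogonal to $T_0$, and
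$$F_k^1=F_k^0(A_k^0)^+U_k+O_k\Lambda_k^{1/2},\qquad\Lambda_k=A_k^1-\Gamma_k.$$
Here $0\preceq\Lambda_k\preceq A_k^1$, and the $O_k$ are independent uniform frames orthogonal to the range of $F_k^0$. The remaining signal is $\Delta=((np_k)^{1/4}T_1F_k^{1\top})_k$. Its likelihood ratio with respect to the pure-noise law $\mathbb P_0$ is
$$\mathcal L(E)=\mathbb E_\Delta\exp\big(\langle\Delta,E\rangle-\|\Delta\|_F^2/2\big).$$
For an independent copy $\Delta'$, put $Q=T_1^\top T_1'$. Then
$$\langle\Delta,\Delta'\rangle=\sum_k\sqrt{np_k}\,\big\langle Q,\ \Gamma_k+\Lambda_k^{1/2}O_k^\top O_k'\Lambda_k^{1/2}\big\rangle.$$

*Step 1: an exponential moment.* Let $G$ be a standard Gaussian matrix with $\nu$ rows and a fixed number of columns. Its polar factor $O$ is a uniform frame independent of $G^\top G$. So $\mathbb E[G\mid O]=a_\nu O$, with $a_\nu^2/\nu\to1$. By Jensen's inequality,
$$\mathbb Ef(O)\le\mathbb Ef(G/a_\nu)\quad\text{for every convex }f. \tag{C.1}$$

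Choose $\kappa_1\in(\limsup\kappa(A^1),1)$, and then $s_0>1$ and $\delta>0$ with $s_0^2\kappa_1+2\delta<1$. Since $\Lambda_k\otimes\Lambda_k\preceq A_k^1\otimes A_k^1$,
$$\sum_k\|\Lambda_k^{1/2}Q\Lambda_k^{1/2}\|_F^2\le\kappa(A^1)\|Q\|_F^2 .$$
Apply (C.1) to each $O_k'$. For $s\in[1,s_0]$ and large $n$, this gives
$$\mathbb E\,e^{s\langle\Delta,\Delta'\rangle+\delta n\|Q\|_F^2}\le\mathbb E\exp\Big(c\sqrt n\|Q\|_F+\tfrac12(s_0^2\kappa_1+2\delta)\,n\|Q\|_F^2\Big)=O(1). \tag{C.2}$$
For the last bound, apply (C.1) to $T_1'$. It replaces $\sqrt nQ$ by a Gaussian matrix of fixed size, with entries of variance $1+o(1)$.

*Step 2: contiguity.* By (C.2),
$$\mathbb E_0\mathcal L^2=\mathbb E\,e^{\langle\Delta,\Delta'\rangle}=O(1),\qquad\mathbb E_0\|\nabla\mathcal L\|_F^2=\mathbb E\big[\langle\Delta,\Delta'\rangle e^{\langle\Delta,\Delta'\rangle}\big]=O(1).$$
The first bound shows that the planted law is contiguous to $\mathbb P_0$.

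For the converse, the Paley–Zygmund and Markov inequalities give a constant $c_2$ such that
$$\mathcal K=\{\mathcal L\ge1/2,\ \|\nabla\mathcal L\|_F\le c_2\}$$
has $\mathbb P_0$-probability bounded away from zero. The function $\log\mathcal L$ is convex, so
$$\log\mathcal L(E)\ge-\log2-2c_2\inf_{E'\in\mathcal K}\|E-E'\|_F.$$
By Gaussian concentration, the infimum is $O_P(1)$. Thus $1/\mathcal L$ is tight under $\mathbb P_0$, which is the reverse contiguity.

*Step 3: overlap.* Let $\mathcal M$ be the posterior mean of $T_1T_1^\top$. Then
$$\mathbb E\|T_1^\top v\|^2\le\mathbb E_0\big[\mathcal L\|\mathcal M\|_F\big]\le\Big(\mathbb E\big[\|Q\|_F^2e^{\langle\Delta,\Delta'\rangle}\big]\Big)^{1/2}=O(n^{-1/2}),$$
by the Cauchy–Schwarz inequality and (C.2). ∎

### C.2. The Seeds Generate the Visible Space

We prove (a) and (b) in the following *sequential form*. The structures are $A_n=A_n^{\rm v}\oplus A_n^{\rm i}$, where $A_n^{\rm v}\to A^{\rm vis}$ and $A_n^{\rm i}\to A^{\rm inv}$ for some $A\in\Theta_L$. The conclusions hold with $A_n^{\rm v}$ in place of $A^{\rm vis}$.

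Let $d_{\rm v}=\dim\mathcal V$ and $Z=T^\top V$. The matrix $Z$ has fixed size and bounded norm. Write $Z_{\rm v},Z_{\rm i}$ for its two row blocks.

Let $\mathcal N\subset\mathcal V$ be irreducible for $A$, with orthogonal projection $\Pi_{\mathcal N}$. Since
$$(1-2h)^2(1+1/L)\ge1+1/(2L),$$
some $B\in\mathcal B_L$ satisfies (3.3) with $A'=(1-2h)A|_{\mathcal N}$. Hence $\sum_kB_k\otimes(1-2h)A_k$ has a unit eigenvector $q\in\mathbb R^b\otimes\mathcal N$ with eigenvalue above $1$.

For the projection $\Pi$ onto the selected eigenvectors of $H(B)$, the Cauchy–Schwarz inequality gives $\|\Pi(I\otimes T)q\|\le\|\Pi_{\mathcal N}Z\|_F$. There are finitely many probes. So by Proposition 3.2, w.h.p.,
$$\|\Pi_{\mathcal N}Z\|_F\ge c\quad\text{for all irreducible }\mathcal N\subset\mathcal V. \tag{C.3}$$

Take any $Z$ satisfying (C.3). Let $\mathcal S_t$ be the span of the columns of $w(A^{\rm vis})Z_{\rm v}$ over $1\le|w|\le t$, with $\mathcal S_0=0$. We have $\mathcal S_{t+1}=\mathcal S_1+\sum_kA_k\mathcal S_t$. The chain therefore stabilizes by $t=d_{\rm v}$, at an invariant subspace.

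Suppose that this subspace is not $\mathcal V$. Its orthogonal complement in $\mathcal V$ then contains an irreducible $\mathcal N$, and $A_k\Pi_{\mathcal N}Z=0$ for all $k$. The common kernel of the $A_k$ in $\mathcal N$ is a proper invariant subspace, hence zero. Thus $\Pi_{\mathcal N}Z=0$, which contradicts (C.3).

So $\mathcal S_{d_{\rm v}}=\mathcal V$. The matrices $Z$ that satisfy (C.3) and the norm bound form a compact set, and $A_n\to A$. We conclude that for some $c'>0$, w.h.p.,
$$\sigma_{d_{\rm v}}\Big(\big[w(A_n^{\rm v})Z_{\rm v}\big]_{1\le|w|\le d_{\rm v}}\Big)\ge c'. \tag{C.4}$$

For the other block, note that $\limsup\kappa((1-2h)A_n^{\rm i})\le(1-2h)^2<1$. The seeds depend only on the Gram matrices and are equivariant under rotations of $\mathbb R^n$. Hence the law of $Z$ is the same for all signals with a given structure. Lemma C.1 with $U_k=0$, applied to each column of $V$, gives
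$$\|Z_{\rm i}\|^2=O_P(n^{-1/2}). \tag{C.5}$$

### C.3. Realization

The seeds are independent of $X^{(2)}$. Conditionally on them, Proposition 3.1 gives $\mu_w=Z^\top w(A_n)Z+O_P(n^{-1/2})$. With $\Xi=[w(A_n)Z]_{1\le|w|\le L}$, this reads
$$\hat G=\Xi^\top\Xi+O_P(n^{-1/2}),\qquad\hat G_k=\Xi^\top A_{n,k}\Xi+O_P(n^{-1/2}). \tag{C.6}$$
Since $A_n$ is block diagonal, (C.5) allows us to replace $\Xi$ by its visible row block $\Xi_{\rm v}$, and $A_n$ by $A_n^{\rm v}$.

By (C.4) and Weyl's inequality, $\hat G$ has $d_{\rm v}$ eigenvalues bounded away from zero, and the others are $O_P(n^{-1/2})$. Hence, w.h.p., $J$ has $d_{\rm v}$ columns and bounded norm.

The identity $J^\top\hat GJ=I$ shows that the square matrix $\Xi_{\rm v}J$ is within $O_P(n^{-1/2})$ of its orthogonal polar factor $\Omega$. The second formula in (C.6) then gives
$$\hat A_k=\Omega^\top A_{n,k}^{\rm v}\Omega+O_P(n^{-1/2}),$$
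which is (a).

### C.4. Directions

The norm bounds in (b) follow from the bounds on $J$, $V$, $W_k^{(2)}$ and $X_k^{(3)}/\sqrt n$. By Proposition 3.1 and (C.5),
$$x^\top\hat T=x^\top T\,\Xi J+O_P(n^{-1/2})=x^\top T_{\rm vis}\Omega+O_P(n^{-1/4}).$$
Next,
$$\hat F_k=F_kT^\top\hat T+h^{-1/2}(np_k)^{-1/4}E_k^{(3)\top}\hat T.$$
The first term is $F_{k,\rm vis}\Omega+O_P(n^{-1/4})$. The noise $E_k^{(3)}$ is independent of $\hat T$, so the second term has projection $O_P(n^{-1/2})$ on a deterministic unit vector. This proves (b).

### C.5. Uniformity and Adaptation

Any sequence in $\Theta_L$ has a subsequence along which, in suitable bases, each visible block and the invisible part converge. The conditions $\eta\ge1/L$, $\kappa\ge1+1/L$ and $\kappa\le1$ are closed. The subsequence therefore has the sequential form above. If (a) or (b) were not uniform, such a subsequence would give a contradiction.

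For (c), choose increasing integers $n_L$ such that, for $n\ge n_L$, two conditions hold for the estimator with parameter $L$. It violates the bound $\omega_nn^{-1/2}$ with probability at most $1/L$ on $\Theta_L$, and the $L$-dependent factor in its cost is at most $n$. Take $L_n=\max\{L:n_L\le n\}$. Since the sets $\Theta_L$ increase, (c) follows. ∎

## Appendix D. Proofs of Theorems 3.4 and 3.5

### D.1. Proof of Theorem 3.4

Apply Lemma C.1 with $A^0=A^{\rm vis}$, $A^1=A^{\rm inv}$ and $U_k=0$. This gives (c), and shows that $\mathbb P_A$ and $\mathbb P_{A^{\rm vis}}$ are mutually contiguous. The same holds for $A'$. Equivalent tuples define the same law, so (a) follows.

For (b), choose $L$ with $A,A'\in\Theta_L$, and select the hypothesis whose visible part is closer to $\hat A$. By Theorem 3.3(a), both errors vanish. ∎

### D.2. Proof of Theorem 3.5

(a) Let $\Pi_n$ attain the minimum defining $\eta(A_n)$. Every limit point of $\Pi_n$ is a nontrivial projection commuting with $A^\circ\oplus A^\bullet$. The two blocks are inequivalent, so by Lemma 2.2 it projects onto one of them.

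Replacing $\Pi_n$ by $I-\Pi_n$ where necessary, we may assume that it converges to the projection on the first block. In a basis adapted to $\Pi_n$, the tuple $A_n$ has the form of Lemma C.1, with $A^0\to A^\circ$, $A^1\to A^\bullet$ and $\|U_k\|\le\eta(A_n)$. The $A_k^\circ$ are positive definite, so
$$\Gamma_k=O(\eta(A_n)^2)=O(n^{-1/2}).$$
Lemma C.1 gives the claim.

(b) Choose $L$ with $A^\circ\oplus A^\bullet\in\Theta_L$, so that $L>d_0$. Write $\eta_n=\eta(A_n)$, which tends to zero. We reject when the $(d_0+1)$th largest eigenvalue of $\hat G$ exceeds $\eta_nn^{-1/4}$.

Formula (C.6) holds for every bounded sequence of structures. If their size is at most $d_0$, this eigenvalue is $O_P(n^{-1/2})$, and the test accepts w.h.p.

Under $A_n$, put $s=\sigma_{d_0+1}(\Xi)$, and let $\Pi$ project onto the top $d_0$ left singular vectors of $\Xi$. Let $\Xi'$ be the part of $\Xi$ indexed by words of length at most $d_0$. The proof of (C.4) uses only the convergence of the structures, and gives $\sigma_{d_0}(\Xi')\ge c'$ w.h.p.

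Both $\Xi'$ and $A_{n,k}\Xi'$ are submatrices of $\Xi$, and $\|(I-\Pi)\Xi\|=s$. Therefore
$$\|(I-\Pi)A_{n,k}\Pi\,\Xi'\|\le(1+\|A_{n,k}\|)\,s.$$
If $s\le c'/2$, then $\sigma_{d_0}(\Pi\Xi')\ge c'/2$, and so
$$\eta_n\le\max_k\|(I-\Pi)A_{n,k}\Pi\|\le\frac{2(1+\max_k\|A_{n,k}\|)}{c'}\,s.$$
In either case, $s\ge c''\eta_n$ for some $c''>0$. By (C.6), the tested eigenvalue is at least $c''^2\eta_n^2-O_P(n^{-1/2})$. This exceeds $\eta_nn^{-1/4}$ w.h.p. ∎

## References

[1] V. Léger and F. Chatelain, *High-dimensional partial least squares: spectral analysis and fundamental limitations*, arXiv:2512.15684.

[2] E. F. Lock, K. A. Hoadley, J. S. Marron and A. B. Nobel, *Joint and individual variation explained (JIVE) for integrated analysis of multiple data types*, Ann. Appl. Stat. 7 (2013).

[3] J. Baik, G. Ben Arous and S. Péché, *Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices*, Ann. Probab. 33 (2005).

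[4] F. Benaych-Georges and R. R. Nadakuditi, *The singular values and vectors of low rank perturbations of large rectangular random matrices*, J. Multivariate Anal. 111 (2012).

[5] A. Onatski, M. J. Moreira and M. Hallin, *Signal detection in high dimension: the multispiked case*, Ann. Statist. 42 (2014).

[6] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra, *Optimality and sub-optimality of PCA I: spiked random matrix models*, Ann. Statist. 46 (2018).

[7] P. Mergny and L. Zdeborová, *Spectral thresholds in correlated spiked models and fundamental limits of partial least squares*, preprint, 2025.

[8] C. Keup and L. Zdeborová, *Optimal thresholds and algorithms for a model of multi-modal learning in high dimensions*, preprint, 2024.

[9] Z. Li, *The algorithmic phase transition in correlated spiked models*, preprint, 2025.

[10] H. Du, H. Hu and S. Lepsveridze, *Optimal spectral algorithms for correlated two-view models in high dimensions*, arXiv:2605.19364.

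[11] X. Yang, S. Sen and Y. M. Lu, *Sharp spectral thresholds for multi-view spiked Wigner models*, arXiv:2605.19894.

[12] T. Z. Baharav, P. B. Nicol, R. A. Irizarry and R. Ma, *Stacked SVD or SVD stacked? A random matrix theory perspective on data integration*, arXiv:2507.22170.

[13] Q. Feng, M. Jiang, J. Hannig and J. S. Marron, *Angle-based joint and individual variation explained*, arXiv:1704.02060.

[14] R. Sergazinov, A. Taeb and I. Gaynanova, *A spectral method for multi-view subspace learning using the product of projections*, arXiv:2410.19125.

[15] K. Kim and S. Jung, *Testing and segmentation of joint and individual components in integrative multi-source factor models*, arXiv:2610.01313.

[16] G. Reeves, *Information-theoretic limits for the matrix tensor product*, IEEE J. Sel. Areas Inf. Theory 1 (2020).

[17] E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro and F. Krzakala, *Fundamental computational limits of weak learnability in high-dimensional multi-index models*, AISTATS, 2025.

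[18] B. L. Ho and R. E. Kalman, *Effective construction of linear state-variable models from input/output functions*, Regelungstechnik 14 (1966).

[19] M. Fliess, *Matrices de Hankel*, J. Math. Pures Appl. 53 (1974).

[20] T. Kusalik, J. A. Mingo and R. Speicher, *Orthogonal polynomials and fluctuations of random matrices*, J. Reine Angew. Math. 604 (2007).

[21] A. Saade, F. Krzakala and L. Zdeborová, *Spectral clustering of graphs with the Bethe Hessian*, NIPS, 2014.

[22] J. Leiner, B. Duan, L. Wasserman and A. Ramdas, *Data fission: splitting a single data point*, J. Amer. Statist. Assoc. 120 (2025).

[23] M. Talagrand, *Spin Glasses: A Challenge for Mathematicians*, Springer, 2003, Section 2.2.

[24] C. E. I. Redelmeier, *Genus expansion for real Wishart matrices*, J. Theoret. Probab. 24 (2011).

[25] Z. Fan, Y. Sun and Z. Wang, *Principal components in linear mixed models with general bulk*, Ann. Statist. 49 (2021).

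[26] C. Male, *The norm of polynomials in large random and deterministic matrices*, Probab. Theory Related Fields 154 (2012).
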